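# Word Equations with Universal Quantifiers: The Boundary Lies Between Two and Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existential theory of word equations is decidable, but the $\Sigma_2$ fragment, consisting of $\exists^*\forall^*$ sentences, is not. Day, Ganesh, He, Manea and Nowotka proved that its negation-free part is decidable. By a theorem of Durnev, three universal variables suffice for undecidability once negation is allowed. We close the gap. Over every finite alphabet with at least two letters, $\Sigma_2$ sentences with at most two universal variables are decidable, for any number of existential variables and any Boolean combination of equations. Further universal variables may be added, provided they occur in no negated equation. Our procedure comes with no useful complexity bound.

## 1 Introduction

A *word equation* $U=V$ consists of two words over a finite alphabet $A$ of constants and a set of variables. It is solved by replacing the variables with words of $A^*$ so that both sides agree. Many natural conditions on a solution involve universal quantifiers. For example, $\forall y,z.\,(x=yzy\to y=\varepsilon)$ says that $x$ is unbordered. Similarly,
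$$\forall y,z.\,(x_1=yx_2z\to yx_3=x_3y)$$
says that the prefix before each occurrence of $x_2$ in $x_1$ commutes with $x_3$. Solving equations under such conditions means deciding a $\Sigma_2$ sentence of the first order theory of $A^*$.

Quine [16] proved that the full theory is undecidable. Makanin [10] gave an algorithm for its existential fragment, and Plandowski [14] and Jeż [6] gave algorithms that use polynomial space. Marchenkov [11] showed that one alternation already leads to undecidability. Durnev [3] sharpened this to positive $\forall\exists^3$ sentences, whose negations are $\Sigma_2$ sentences with three universal variables. In the other direction, Day, Ganesh, He, Manea and Nowotka [1, Theorem 3.8] proved that positive $\Sigma_2$ sentences are decidable. Their argument also covers negated equations that contain no universal variable.

The question about length constraints discussed in [1] has since been answered: the problem is undecidable [4]. Closer to our subject, Havlena, Hečko, Holík and Lengál [5] decided one negated containment constraint $\forall y,z.\,U\ne yVz$ together with chain-free equations and regular constraints. We know of no earlier decision procedure for arbitrary $\Sigma_2$ sentences with two universal variables.

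**Our Contributions:** We prove that $\Sigma_2$ sentences in conjunctive normal form are decidable if, in each clause, at most two universal variables occur in negated equations (Theorem 5.1). The theorem of Day et al. is the case in which none do. In particular, the whole $\exists^*\forall^2$ fragment is decidable, and so is its dual $\forall^*\exists^2$. The number three in Durnev's theorem is therefore optimal. We do not treat regular constraints.

The proof has two parts. We first show that, for any $\Sigma_2$ sentence, the search for a witness with a string attractor of given size can be confined to a finite set. We then show that, with two universal variables, a true sentence has such a witness for a computable size.

Several of our tools are borrowed. String attractors are due to Kempa and Prezza [8], and the first part adapts Jeż's recompression [6]. Principal solutions are classical [9], and we treat them by the cut arguments of [7, 15]. Using a long irregular word in place of a fresh letter goes back to Merzlyakov [12]. It also appears in [1] and, with two loops of an automaton as here, in [5].

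**Organization:** Section 2 collects the basic tools. Section 3 deals with witnesses of bounded norm. Section 4 proves two structural lemmas, which Section 5 uses to prove the main theorem. Section 6 summarises the resulting boundary.

## 2 Preliminaries

Throughout, $A$ is finite and contains distinct letters $\mathtt a,\mathtt b$. Variables may take the empty word $\varepsilon$. A *substitution* is a morphism that fixes the constants. We also consider solutions over alphabets larger than $A$. A *witness* of $\exists\bar x\,\forall\bar y.\,\psi$ is a tuple of values in $A^*$ for $\bar x$ that makes $\forall\bar y.\,\psi$ true.

We use the decidability of Presburger arithmetic and of the existential theory of $A^*$. We also use two standard facts [9]. A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$ (Fine and Wilf). If $s$ is a prefix of $es$ and $e\neq\varepsilon$, then $s$ is a prefix of a power of $e$.

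**Lemma 2.1** ([7]). *Over any alphabet containing $\mathtt a,\mathtt b$, the conjunction of $U=V$ and $U'=V'$ is equivalent to $U\mathtt aU'U\mathtt bU'=V\mathtt aV'V\mathtt bV'$. Every existential formula is effectively equivalent in $A^*$ to one of the form $\exists\bar y.\,U=V$.*

**Lemma 2.2** ([1, Lemma 3.7]). *Let $U,V$ be words over constants and variables $y_1,\dots,y_n$, and let $k>|UV|$. The substitution $y_i\mapsto\mathtt a\mathtt b^{k+i}\mathtt a$ solves $U=V$ only if $U$ and $V$ are identical.*

We measure words by a variant of the size of a string attractor.

**Definition 2.3.** A set of words is *covered by $g$ marks* if there is a word with $g$ marked positions in which each nonempty member of the set has an occurrence containing a mark. The *norm* $\|u\|$ is the least number of marks that cover the factors of $u$. The norm of a tuple or substitution is the largest norm of its values.

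**Lemma 2.4.**

1. *We have $\|u\|\le|u|$, and passing to a factor does not increase the norm. A set covered by $g$ marks has at most $gM$ members of length $M\geq1$.*
2. *We have $\|uv\|\le\|u\|+\|v\|+1$ and $\|u^j\|\le\|u\|+1$.*
3. *Let $\theta$ be a morphism. The factors of $\theta(u)$ that have an occurrence not inside the image of a single letter are covered by $2\|u\|$ marks. Hence $\|\theta(u)\|\le3\|u\|+\sum\|\theta(X)\|$, where $X$ ranges over the letters not fixed by $\theta$.*

*Proof.* Item 1 is immediate. Covering words can be concatenated, so for item 2 it suffices to add one mark at the junction of $uv$, or in the middle of $u^{2j}$.

For item 3, take the shortest factor $u'$ of $u$ whose image contains the occurrence. In a covering word $Z$ for $u$, some occurrence of $u'$ contains a marked letter. In $\theta(Z)$, our factor then crosses one of the two ends of the image of that letter. Mark the positions following these ends. The last inequality follows because $u$ has at most $\|u\|$ distinct letters. ∎

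**Lemma 2.5.** *Let $h$ be a solution of $U=V$, defined on a finite set $\mathcal X$ of variables. Then $h=\theta\circ\tau$, where $\theta$ is a substitution and $\tau$ is a solution over $A$ and some new letters, called parameters, such that:*

1. *Each parameter is the first letter of some $\tau(X)$ and the last letter of some $\tau(X')$.*
2. *Each factor of length at least two of any $\tau(X)$ has an occurrence in $\tau(U)=\tau(V)$ which, on at least one side, is not inside the image of a single symbol.*
3. *If colouring the occurrences of a parameter in the words $\tau(X)$ gives a solution again, then only one colour is used.*
4. *If $U$ and $V$ are identical, then $|\tau(X)|\le1$ for all $X$. Otherwise there are fewer than $|\mathcal X|$ parameters.*
5. *The norm of $\tau$ is at most $3(\|U\|+\|V\|)+|\mathcal X|$.*

We call such a $\tau$ *principal*.

*Proof.* Give each variable absent from $UV$ a parameter of its own. In $h(U)=h(V)$, call the endpoints of the images of the symbols of $U$ and $V$ *cuts*. Link two points if they lie at the same offset strictly inside two occurrences of a variable.

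The cuts, and the points connected to cuts by chains of links, divide the word into segments. All occurrences of a variable are divided alike. Identify corresponding segments in these occurrences and take the resulting equivalence classes. Label a class by a constant if it contains an occurrence of that constant in $U$ or $V$. Label every other class by its own parameter. This defines $\tau$ and $\theta$. Item 3 holds because each parameter labels a single class.

For item 1, follow a chain of links from an endpoint of a segment to a cut. Each link carries the segment along. For item 2, follow a chain from a segment boundary inside the factor. Each link carries the whole factor along until a cut falls strictly inside it.

If $U$ and $V$ are identical, no variable is divided. Suppose they differ. Then either some $\tau(X)$ is empty, or the first symbols at which $U$ and $V$ differ have images with the same first letter. In both cases fewer than $|\mathcal X|$ parameters begin a word $\tau(X)$, and item 1 gives item 4. Item 5 follows from item 2 and Lemma 2.4, with one further mark for each letter. ∎

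## 3 Witnesses of Bounded Norm

In this section the number of universal variables is arbitrary.

**Theorem 3.1.** *Given a $\Sigma_2$ sentence and a number $g$, one can compute a finite set of tuples which contains a witness whenever the sentence has a witness of norm at most $g$.*

Over an ordered alphabet, a *block* is a nonempty nondecreasing word, and a *descent* is a strictly decreasing pair of adjacent letters. Cutting a word at its descents factorises it into maximal blocks.

Let $\Sigma=\{1,\dots,k\}$. A *step* takes $u'\in\Sigma^*$ to $u=\alpha\,\sigma(u')\,\beta\in\Sigma^*$. Here $\sigma$ maps the letters of $u'$ injectively to blocks, and $\alpha$, the images of the successive letters of $u'$, and $\beta$ must be the maximal blocks of $u$. Let $\mathcal D$ be the closure of the nondecreasing words, including $\varepsilon$, under steps and permutations of $\Sigma$.

**Lemma 3.2.** *If $k\ge6g$, then $\mathcal D$ contains every word of $\Sigma^*$ of norm at most $g$.*

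*Proof.* We use induction on $|u|$ under a weaker hypothesis: the factors of $u$ are covered, in some word $Z$, by at most $g$ marked intervals of total length at most $k$. Such a word $u$ has at most $k$ distinct letters, and we show that its injective renamings into $\Sigma^*$ lie in $\mathcal D$.

Take any order on the letters, and reverse it if necessary so that at most $k/2$ descents lie inside the intervals. If $u$ is nondecreasing, we are done. Otherwise regard blocks as letters. Let $u'$ be the sequence of maximal blocks of $u$ without the first and last, and let $Z'$ be the sequence of maximal blocks of $Z$. For each interval, mark the blocks that meet it and one more block on each side. The new intervals have total length at most $k/2+3g\le k$.

A nonempty factor of $u'$ spells a factor of $u$ with a descent at each end. Extend it by one letter on each side and take an occurrence in $Z$ that contains a mark. This gives an occurrence of the same sequence of blocks in $Z'$ that contains a new mark. So the hypothesis holds for the shorter word $u'$. ∎

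Fix $m\ge3$, put $L=(2k+4)(3m+1)$, and let $\Delta$ be a set of $L$ new letters. Let $\mathcal E$ be the finite set of equations in $x,y_1,\dots,y_m$ with at most $m$ occurrences of variables and at most $L$ occurrences of constants from $\Sigma\cup\Delta$. The *type* of $u\in\Sigma^*$ is the set of equations in $\mathcal E$ that have a solution over $\Sigma\cup\Delta$ with $x=u$. It is computable from $u$.

**Lemma 3.3.** *One can compute a finite set of words that realises all types of words in $\mathcal D$.*

*Proof.* Extend the order of $\Sigma$ in two ways, placing $\Delta$ above $\Sigma$ in some order or in its reverse. Any $k+2$ consecutive constants include an adjacent pair that is not a descent in at least one of these orders. Otherwise the last $k+1$ of them would be strictly decreasing letters of $\Sigma$.

Let $E\in\mathcal E$ have $c$ occurrences of constants. They form at most $m+2$ maximal stretches. We can thus fix an order for $E$ in which at least $c/(2k+4)-(m+2)/2$ adjacent pairs of constants are not descents.

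Given a step $u=\alpha\sigma(u')\beta$, *derive* equations from $E$ as follows.

1. Replace $x$ by $\alpha x\beta$.
2. Replace each $y_i$ either by a nondecreasing word, or by $\alpha_iy_i\beta_i$ for blocks $\alpha_i,\beta_i$.
3. Factorise every maximal stretch of constants into maximal blocks.
4. Rename $\sigma(a)$ to $a$ for each letter $a$ of $u'$, and rename the other blocks injectively into $\Delta$.

The number of blocks is at most $c+2m-c/(2k+4)+(m+2)/2\le L$. Hence every derived equation belongs to $\mathcal E$.

We claim that $E$ is in the type of $u$ if and only if some derived equation is in the type of $u'$. Given a solution of a derived equation, expand the named blocks and erase all other letters to obtain a solution of $E$. Conversely, given a solution of $E$, replace $y_i$ by its value if that value is nondecreasing. Otherwise take for $\alpha_i,\beta_i$ its first and last maximal blocks. The ends of all remaining variables then lie at descents, so the equation still holds when words are read as sequences of maximal blocks. Renaming the blocks and erasing those without a name proves the claim.

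Describe a nondecreasing word by its vector of letter counts. The descents in a product of such words depend only on which counts are zero, and the counts of the resulting blocks are sums. Thus "$E'$ can be derived from $E$" is an effective Presburger condition on $\alpha,\beta,\sigma$.

Whether $\alpha,\beta,\sigma$ define a step from $u'$ is also a Presburger condition. It depends only on the letters of $u'$, its adjacent pairs, and its first and last letters, and the type of $u'$ records all of these.

Consequently, the types reachable in one step from $u'$ depend only on the type of $u'$, and we can compute them together with representatives. The same clearly holds for permutations. For a nondecreasing word $u$, apply the construction with $x$ replaced by $u$; this computes the initial types. We now add representatives until no new type appears. ∎

*Proof of Theorem 3.1.* Encode a tuple as $u=t_1\#\cdots\#t_n$. If the tuple has norm at most $g$, then $\|u\|\le n(g+3)$. Choose $k\ge6n(g+3)$ large enough to regard $A\cup\{\#\}$ as a subset of $\Sigma$.

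By Lemma 2.1, the non-witnesses are defined by a formula $\exists\bar y.\,U=V$. Allowing extra letters in $\bar y$ changes nothing, since they can be erased. A word $u$ therefore encodes a witness if and only if it lies in $(A\cup\{\#\})^*$, has exactly $n-1$ symbols $\#$, and makes $u=x_1\#\cdots\#x_n\land U=V$ unsolvable. For sufficiently large $m$, the type of $u$ determines these conditions. Lemmas 3.2 and 3.3 finish the proof. ∎

## 4 The Structure of Solutions

Let $E$ be an equation $U=V$ in $x_1,\dots,x_r,y,z$. Cutting its sides at the occurrences of $y$ and $z$ leaves possibly empty words, its *coefficients*. Let $\mathcal C$ be the set of their values when $\bar x$ is given a value $\bar t$. A word is *critical* for $E$ and $\bar t$ if it has the form $d'cd$, where $c\in\mathcal C$ and $c_1d,\ d'c_2\in\mathcal C$ for some $c_1,c_2\in\mathcal C$.

The next lemma is where the restriction to two variables $y,z$ is needed.

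**Lemma 4.1.** *Let $E$ have at most $N\ge1$ occurrences of $y,z$. There is a set $\mathcal W\subseteq A^*$ of at most $8(\|U\|+\|V\|)+3$ words with the following property. Let $\tau$ be principal with $\tau(x_j)=F_jP_jF_j'$, where each parameter $P_j$ occurs exactly once in $\tau(x_1\cdots x_r)$. Suppose that another parameter $Q$ occurs in $\tau(x_1\cdots x_r)$. Then:*

1. *There are no further parameters, and cutting any $\tau(x_j)$ at its parameters leaves only words of $\mathcal W$.*
2. *$Q$ occurs in at most one $F_j$ and in at most one $F'_j$, and at most $2N$ times in all.*
3. *If $Q$ occurs only once in $\tau(x_1\cdots x_r)$, within a factor $QwP_i$ of $\tau(x_i)$, then $w$ is critical for $E$ and every $\bar t$.*

*Proof.* By Lemma 2.5(4), $U$ and $V$ differ and the parameters are exactly $P_1,\dots,P_r,Q$.

The image of every variable contains a parameter. Suppose, say, that $\tau(y)\in A^*$. The other $r+1$ images then begin with distinct parameters, so together with $A$ they form a prefix code. Hence $U$ and $V$ become identical when $y$ is replaced by $\tau(y)$, and every colouring gives a solution. By Lemma 2.5(3), each parameter occurs only once in these $r+1$ images. This is impossible, since each image contains a parameter and one contains two.

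*Item 1.* Let $\operatorname{pre}(X)$ and $\operatorname{suf}(X)$ be the longest prefix and suffix of $\tau(X)$ in $A^*$. After their longest common prefix, $U$ and $V$ continue with $cX$ and $c'X'$, where $c,c'\in A^*$ and $X,X'$ are variables. These variables have the same first parameter, and
$$c\operatorname{pre}(X)=c'\operatorname{pre}(X').$$
They are distinct, as otherwise $c=c'$. Call them the *left pair*.

There are $r+2$ variables, and each of the $r+1$ parameters begins an image. So no other pair shares its first parameter, and $\operatorname{pre}$ is empty except possibly for one member of the left pair. Its value there is determined by $c,c'$. Thus $\operatorname{pre}$ takes values in $\{\varepsilon,d\}$, where $d$ depends only on $E$. Symmetrically there is a *right pair*, and $\operatorname{suf}$ takes values in $\{\varepsilon,d'\}$.

By Lemma 2.5(2), a word between consecutive parameters of $\tau(x_j)$ has the form
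$$\operatorname{suf}(X)\,c\,\operatorname{pre}(X'),\qquad c\in A^*,\quad XcX'\text{ a factor of }U\text{ or }V.\tag{1}$$
There are at most $2(\|U\|+\|V\|)$ such factors $XcX'$, since a mark lies in at most two. This gives $\mathcal W$.

*Item 2.* Call $X$ *long* if $\tau(X)$ contains some $P_j$. For long $X$, let $\operatorname{lead}(X)$ count the $Q$'s before the first such letter, and let $\operatorname{trail}(X)$ count those after the last. If both members of the left pair are long, they have the same lead and the same first letter among $P_1,\dots,P_r$. So $x_i,x_j$ cannot be the left pair, and $Q$ occurs in at most one $F_j$. The same argument applies to the $F'_j$.

By symmetry, assume $Q$ occurs in $F_i$. Then $P_i$ begins $\tau(y)$ or $\tau(z)$, say $\tau(z)$. So only $y$ can fail to be long. Call a maximal factor without any $P_j$ a *run*.

*Case 1: $y$ is not long.* Let $\tau(y)$ contain $e\ge1$ copies of $Q$. A long $X$ with positive lead forms the left pair with $y$, so there is at most one such $X$. Opposite $X$ we read constants and $j$ copies of $y$, with $1\le j\le N$, before the next long variable $X'$. Thus $\operatorname{lead}(X)=je+\operatorname{lead}(X')$. This forces $X'\ne X$, and so $\operatorname{lead}(X)=je$. Likewise every trail lies in $\{0,e,\dots,Ne\}$.

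Apply Lemma 2.5(2) to an inner run of an image together with its two neighbouring letters. It shows that the number of $Q$'s in the run is a trail plus a multiple of $e$ plus a lead. Hence $e$ divides the number of $Q$'s in every image. Colouring the $Q$'s of each image cyclically with $e$ colours gives a solution, so $e=1$. The bound $2N$ follows.

*Case 2: $y$ is long.* At most two variables have positive lead, and if two do, they are the left pair. So the leads lie in $\{0,e\}$ and, likewise, the trails lie in $\{0,e'\}$. Both $e$ and $e'$ are positive and attained, by Lemma 2.5(1). Every run in $\tau(U)$ contains $0$, $e$, $e'$ or $e'+e$ copies of $Q$.

If $e\ne e'$, these four numbers are distinct. Colour leading $Q$'s blue and trailing $Q$'s red. Colour an inner run according to its count: $e$ blue, $e'$ red, or $e'$ red followed by $e$ blue. Both sides of the equation are then coloured alike, contradicting Lemma 2.5(3). So $e=e'$, cyclic colouring gives $e=1$, and $Q$ occurs at most twice in $\tau(x_1\cdots x_r)$.

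*Item 3.* Write $w$ in the form (1), where $X$ has last parameter $Q$ and $X'$ has first parameter $P_i$. Neither is an $x_j$, so $c$ is a coefficient. Suppose $\operatorname{pre}(X')\ne\varepsilon$. Then $X'$ belongs to the left pair, whose members both have first parameter $P_i$ and are therefore $y$ and $z$. The coefficients preceding the two occurrences that define this pair have the form $c_1$ and $c_1\operatorname{pre}(X')$. The argument for $\operatorname{suf}(X)$ is symmetric. ∎

A word is *assembled* from a set in $c$ steps if it is the value of an expression with leaves in that set and at most $c$ operations, each a concatenation or a positive power. If the set is closed under factors, every factor of such a word is assembled in a number of steps bounded in terms of $c$. This follows by induction, since a factor of $u^j$ is either a factor of $u$ or a product of a suffix of $u$, a power of $u$ and a prefix of $u$.

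The second lemma resembles the bounds on solution sets of one-variable equations [13]. Here the unknown is the place at which a fixed word is cut.

**Lemma 4.2.** *Let $t,w\in A^*$. Consider at most $k$ equations in unknowns $Q,P$, each with distinct sides, at most $k$ occurrences of unknowns, and no factor $QwP$. Suppose that, for every factorisation $t=qwm$, the pair $(q,m)$ solves one of them. Then $t$ is assembled from words that have length at most one or do not contain $w$, in a number of steps bounded by a computable function of $k$.*

*Proof.* In this proof, "bounded" and $O(1)$ refer to $k$. Cancel the common prefix of the sides of each equation. Identify a factorisation with $n=|q|$, and write $q_n,m_n$ for its parts.

Call the right end of an occurrence of $Q$, and the left end of an occurrence of $P$, a *joint*. For each factorisation choose an equation that it solves. List the joints of both sides by their position in the solution word, respecting the order within each side. The equation and this list form the *kind* of the factorisation. There are boundedly many kinds.

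**Claim.** *Let $n_1<\dots<n_l$, with $l\ge2$, have the same kind, and let $p$ be their least difference. Define $D$ by $q_{n_l}=q_{n_1}D$. Then $D$ is assembled in boundedly many steps from words of length at most $p$.*

Call a word *simple* if it can be so assembled. Let $\mu(u)$ be the least number of words with a period at most $kp$ whose product is $u$. This quantity is monotone under factors, and
$$\mu(u)+\mu(v)-1\le\mu(uv)\le\mu(u)+\mu(v).$$
Words with bounded $\mu$ are simple, so we may assume that $\mu(D)$ is large. Let $n_*$ and $n_*+p$ be among the $n_i$. As $w$ occurs at both places, $\mu(w)\le1$.

The position of a joint is an affine function of $n$, and we call its coefficient the *slope* of the joint. The *velocity* of a side starts at $0$, rises by one at each $Q$-joint, and falls by one at each $P$-joint. The slope of a joint is the larger of the two velocities next to it on its side. Both sides end with the same velocity, since their lengths agree for two values of $n$.

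Between consecutive joints of one side, or between a joint and an end, we read a constant word $c$, possibly preceded by $m_n$ and followed by $q_n$. If the velocity there is $v$, this is part of the fixed word $tct$, displaced by $vn$ plus a constant.

Call the factor between consecutive joints of the merged list a *cell*. Suppose the two sides have velocities $v\ne v'$ in a cell, and let $W_n$ be the solution word. At positions $j$ of this cell in $W_{n_*}$ that are more than $2kp$ from its ends,
$$W_{n_*}[j]=W_{n_*+p}[j+vp]=W_{n_*}[j+(v-v')p].$$
So the cell has bounded $\mu$ at $n_*$.

Next, $\mu(q_n)+\mu(m_n)=\mu(t)+O(1)$. Let $\kappa$ be the slope of the right joint of a cell minus that of its left joint. Comparing the prefixes that end at these joints gives
$$\mu(\text{cell at }n)=C+\kappa\,\mu(q_n)+O(1),\tag{2}$$
where $C$ is independent of $n$. Since $\mu(D)$ is large, so is one of $\mu(q_{n_l})-\mu(q_{n_*})$ and $\mu(q_{n_*})-\mu(q_{n_1})$. As $\mu$ is nonnegative, the cells with unequal velocities either all have $\kappa\ge0$ or all have $\kappa\le0$.

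There is at least one joint, since the sides are distinct. After the first joint the velocities are $a$ and $a-1$, where $a$ is its slope. Call the corresponding sides *upper* and *lower*. By the previous paragraph, the slopes are monotone up to the first joint after which the velocities agree again. We show that this is the second joint. Otherwise there are two possibilities.

- The second joint is an upper $Q$-joint, of slope $a+1$. The slopes then cannot decrease. But the velocities can only agree again after a lower joint, the first of which has slope at most $a$, or through an upper joint of slope $a$.
- The second joint is a lower $P$-joint, of slope $a-1$. The slopes then cannot increase. But the velocities can only agree again after an upper joint, the first of which has slope at least $a$, or through a lower joint of slope $a$.

Both are impossible. The first cell therefore has $\kappa=0$, and by (2) it has bounded $\mu$ at every $n_i$. Three cases remain.

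*Case 1: the first two joints are on opposite sides.* The sides begin with $S$ and $eS$, where $S\in\{Q,P\}$ and $e\in A^+$. The value of $S$ is then a prefix of a power of $e$. The first cell is a conjugate of $e$, so $e$ is simple. As $D$ is a factor of both $q_{n_l}$ and $wm_{n_1}$, it is simple.

*Case 2: they belong to a factor $PcQ$ of one side.* The first cell is $m_ncq_n$. So $\mu(t)$ is bounded and $D$ is simple.

*Case 3: one side begins with $c_0QcP$.* The first cell is $c$, so $c$ is simple, and $c\ne w$ by hypothesis. Let $c_1$ be the initial constant word of the other side. Let $B_n$ be the value of that side up to its first joint, or its whole value if it has none. Then $B_n$ is $c_1$ or $c_1q_n$. It is thus a prefix of $c_1t$, and it begins with $c_0q_nc$.

Let $D^\circ$ be the longest prefix of $D$ such that $c_0q_{n_1}D^\circ$ is a prefix of $B_{n_1}$. As $|D|\le|m_{n_1}|$, the word $D^\circ$ is a common prefix of $cm_{n_1}$ and $wm_{n_1}$. If neither of $c,w$ is a prefix of the other, $D^\circ$ is a prefix of $w$. Otherwise $\{c,w\}=\{s,se\}$ with $e\ne\varepsilon$, and $D^\circ$ is a prefix of some $se^j$. In both cases $D^\circ$ is simple.

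If $B_n=c_1$, then $D^\circ=D$. If $B_n=c_1q_n$, the initial cancellation gives $c_0=\varepsilon\ne c_1$. Then $q_{n_l}$ has period $|c_1|$ and $|D^\circ|=\min(|D|,|c_1|)$. So $D$ is a prefix of a power of $D^\circ$. This proves the claim.

Say that factorisation $n$ *starts* at position $n+1$ of $t$. We assemble each interval of $t$ by induction on the number of kinds that start in it. An interval without starts is empty or does not contain $w$. Otherwise choose one kind, and cut the interval at the first and last starts of that kind. By the claim, the part in between is assembled from its own factors of length at most $p$. Each of these occupies an interval with at most one start of that kind. Treating those positions as single letters leaves boundedly many intervals with fewer kinds. ∎

## 5 Decidability with Two Universal Variables

**Theorem 5.1.** *Let $A$ be finite with $|A|\ge2$. Truth in $A^*$ is decidable for sentences $\exists\bar x\,\forall\bar y.\,\psi$, where $\psi$ is a quantifier-free formula in conjunctive normal form and, in each clause, at most two universal variables occur in negated equations. In particular, the $\exists^*\forall^2$ and $\forall^*\exists^2$ fragments are decidable.*

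We first consider sentences $\phi=\exists x_1,\dots,x_r\,\forall y,z.\,\psi$. By Lemma 2.1, we may take $\psi$ to be a conjunction of clauses
$$U=V\ \to\ U_1=V_1\lor\dots\lor U_k=V_k,$$
where the premise may be trivial and $k$ may be $0$. A *violation* of a clause is a solution of its premise, over any alphabet, that solves none of its conclusions.

The *size* of $\phi$ is the maximum of $|A|$, $r$, the number of equations, the number of occurrences of $y,z$, and the norms of all sides. From now on, *bounded* means bounded by a computable function of the size. The length of $\phi$ need not be bounded.

Fix a witness $\bar t$. Call a word critical if it is critical for some premise and $\bar t$. The *weight* of a word is the number of its factors that are critical words. We compare finite multisets of weights in the well-founded multiset order [2], in which an element may be replaced by any finite number of smaller ones.

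A *reduction* consists of a substitution $\sigma$ and a tuple $\bar t'$. The substitution has bounded norm and maps the $x_j$ to words over $A$ and boundedly many new variables. The tuple gives values to the new variables under which each $\sigma(x_j)$ becomes $t_j$. We require that $\bar t'$ has a smaller multiset of weights than $\bar t$.

**Proposition 5.2.** *Either $\phi$ has a witness of bounded norm, or there is a reduction.*

The next two lemmas produce reductions. In both, assume that $t_j=a_jm_jb_j$ for all $j$, with $a_j,b_j$ of bounded norm.

**Lemma 5.3.** *If $\bar m$ solves an equation in $r$ unknowns with distinct sides of bounded norm, there is a reduction. This is the case if some clause has a violation $\pi$ of bounded norm over $A\cup\{P_1,\dots,P_r\}$ with $\pi(x_j)=a_jP_jb_j$ for all $j$.*

*Proof.* Apply Lemma 2.5 to the solution $\bar m$ and take the parameters as new variables. There are fewer than $r$ of them, and their values are prefixes of words $m_j$ with distinct indices. So the multiset of weights decreases.

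For the second statement, substitute $m_j$ for $P_j$ in $\pi$. The result solves the premise with $\bar x=\bar t$, so it solves some conclusion $U'=V'$. Hence $\bar m$ solves $\pi(U')=\pi(V')$, whose sides are distinct. ∎

**Lemma 5.4.** *Let $w$ be a critical factor of $m_i$. Suppose some clause has a violation $\pi$ of bounded norm over $A\cup\{P_1,\dots,P_r,Q\}$ with $\pi(x_i)=a_iQwP_ib_i$ and $\pi(x_j)=a_jP_jb_j$ for $j\ne i$. Then there is a reduction.*

*Proof.* Write $P=P_i$. Call an occurrence of $Q$ or $P$ in a word *loose* if it is not part of a factor $QwP$. We first arrange that $\pi(y)$ and $\pi(z)$ have boundedly many loose letters.

Substitute $\pi(\bar x)$ for $\bar x$ in the clause, and keep the premise. Express the failure of each conclusion $U'=V'$ by equations with new variables, according to how it fails under $\pi$. If the sides mismatch at letters $c\ne c'$, use $U'=y_1cy_2$ and $V'=y_1c'y_3$. Otherwise use $U'=V'cy_1$ or $V'=U'cy_1$ for a letter $c$. Every solution of this system gives a violation. The system has boundedly many occurrences of variables, boundedly many loose constants, and a solution of bounded norm.

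Replace each variable whose value has at most two loose letters by that value. For any other variable $X$, write its value as $\alpha X^\circ\beta$, where $X^\circ$ extends from the second loose letter to the last but one. Replace $X$ by $\alpha X\beta$. Whether a letter of $X^\circ$ is loose now does not depend on where $X$ occurs.

Cut the solution words at their loose letters. Regard each loose letter, and each resulting piece including the empty ones, as a single letter. Every $X^\circ$ begins and ends with a loose letter, so we obtain a solvable system of bounded length. Up to renaming there are finitely many such systems. By Makanin's algorithm, ours has a solution of computably bounded length that uses only its own letters. The pieces have bounded norm and no loose letters. Expanding them therefore gives a violation of bounded norm with boundedly many loose letters, which we again call $\pi$.

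For each conclusion, contract every factor $QwP$ in $\pi(U')$ and $\pi(V')$ to a new letter $T$. The two words remain distinct and contain boundedly many letters $Q,P$. Cutting them at these letters leaves *parts* over $A$, $T$ and the $P_j$ with $j\ne i$. The parts have bounded norm: contracting a covering word in the same way still covers their factors, except possibly the factors of $w$.

Now substitute $m_i$ for $T$ and $m_j$ for $P_j$, $j\neq i$. If two distinct words among the parts and $w$ receive the same value, Lemma 5.3 applies. Otherwise the conclusions become equations in $Q,P$ with distinct sides and no factor $QwP$. Every factorisation $m_i=qwm$ turns $\pi$ into a solution of the premise with $\bar x=\bar t$, so it solves one of these equations.

By Lemma 4.2, $m_i$ is assembled in boundedly many steps from letters and factors not containing $w$. Take these factors and the $m_j$ with $j\ne i$ as the values of the new variables. By Lemma 2.4, the corresponding substitution has bounded norm. Each of the factors has smaller weight than $t_i$, because $w$ is critical. ∎

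We next build a candidate witness of bounded norm. Let $g\ge1$ bound the norms of the principal solutions of all premises, as in Lemma 2.5(5). Let $N\ge1$ bound the number of occurrences of $y,z$. Let $\mathcal W$ be the union of the sets given by Lemma 4.1 for the premises.

Given numbers $L<H$, a *left obstacle* is a word of one of the following forms.

- (i) It ends with a word of $\mathcal W$ of length at least $H$.
- (ii) It ends with $sc$, where $|s|=H$, $c\in\mathcal W$, and $sc'$ is a suffix of some $t_j$ for some $c'\in\mathcal W$.
- (iii) It equals $c_0sc_1\cdots sc_m$, where $2\le m\le2N$, all $c_j\in\mathcal W$, $|s|\ge H$ and $|c_m|\le L$.

*Right obstacles* are defined symmetrically. The *middle* of $t_i$ is what remains after removing its shortest prefix and its shortest suffix of norm greater than $3g+H$.

**Lemma 5.5.** *There are bounded numbers $L<H$ and $M\ge2$ such that no word of $\mathcal W$ has length strictly between $L$ and $H$, and the following holds when every $\|t_i\|$ exceeds a bounded threshold. Each $t_i$ has a prefix $u_i$ and a suffix $v_i$ that do not overlap and whose norms are bounded but greater than $3g+H$. There are words $G_i$ of bounded length such that, for $t_i^*=u_iG_iv_i$:*

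1. *Every factor of $t_i^*$ of length at most $L$ that overlaps $G_i$ occurs in the middle of $t_i$.*
2. *More than $2gM$ factors of $G_i$ of length $M$ have only one occurrence in $t_1^*,\dots,t_r^*$.*
3. *No prefix of $t_i^*$ whose last letter is in $G_i$ is a left obstacle. No suffix whose first letter is in $G_i$ is a right obstacle.*

*Proof.* The number of endings in (i) and (ii), and of sequences $(c_0,\dots,c_m)$ in (iii), is bounded independently of $L$ and $H$. Let $J$ exceed this bound. For given $L$ and $M$, put
$$\lambda=2|A|^L,\qquad \ell=(2g+4)M\lambda+2\lambda,\qquad K=(J+1)\ell,\qquad H=4K.$$
Constants in $O(\cdot)$ below are computable from the size and $L$. In the last step we choose $M$ as a computable function of the size and $L$, which makes $H$ a function $H(L)$. Set $L_0=1$ and $L_{j+1}=H(L_j)$. One of the first $|\mathcal W|+1$ open intervals $(L_j,L_{j+1})$ contains no length of a word of $\mathcal W$. Its left end is our $L$.

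*Choosing $u_i$ and $v_i$.* If all factors of length $2K+1$ of a word have a period at most $K$, then consecutive ones have the same least period, by Fine and Wilf. The word then has norm $O(K)$. Hence, for a large enough threshold, the middle of $t_i$ contains a factor of length $2K+1$ with no period at most $K$. Let the first such factor end at position $p_0$ of $t_i$.

Consider the prefixes of $t_i$ of lengths $p_0+j\ell$, for $1\le j\le J$. They have norm $O(M)$. Call one of them *bad* if appending some nonempty word of length at most $\ell$ produces a left obstacle. We show that each ending, and each sequence, makes at most one prefix bad. Otherwise it gives two obstacles that agree with $t_i$ up to position $p_0$ and have lengths $d,d'$ with
$$p_0+\ell<d<d'\le p_0+K.$$

Suppose the obstacles share an ending of length at least $H$. Its two occurrences start at least $3K$ before $p_0$ and are shifted by $d'-d\le K$. So the $3K$ letters ending at $p_0$ have a period at most $K$, a contradiction.

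Suppose they have form (iii) with the same sequence and with words $s,s'$, so that $|s|<|s'|$. The first occurrences of $s$ and $s'$ start at the same place and end before $p_0$. So $s$ is a prefix of $s'$. Their last occurrences start at least $3K$ before $p_0$, and they end after $p_0$ because $|c_m|\le L\le\ell$. Their starting points differ by $(m-1)(|s'|-|s|)$, which lies between $1$ and $K$. This gives the same contradiction.

Some prefix is therefore not bad, and we take it as $u_i$. Choose $v_i$ symmetrically. They do not overlap if the threshold is large enough. Item 3 now holds for every $G_i$ of length at most $\ell$.

*Connecting them.* Form the graph whose vertices and edges are the factors of lengths $L$ and $L+1$ of the middle of $t_i$. The word $t_i$ traces a path from the last $L$ letters $\xi$ of $u_i$ to the first $L$ letters $\eta$ of $v_i$.

Some vertex on this path has two outgoing edges within its strongly connected component. Otherwise the path would spell a product of boundedly many words with bounded periods, which a large enough threshold excludes. At that vertex, concatenate two short closed paths with different first edges in both orders. This gives loops labelled $\alpha,\beta$ with different first letters and $|\alpha|=|\beta|\le\lambda$.

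Hence there are words $e,e'$ of total length at most $2\lambda$ such that $\xi eRe'\eta$ is spelled by a path for every $R\in\{\alpha,\beta\}^*$. Put $G_i=eR_ie'$, where $R_i$ is a product of $(2g+4)M$ loops. Then $|G_i|\le\ell$ and item 1 holds.

*Making factors unique.* Choose all the loops independently and uniformly from their two options. Consider an interval $I$ of length $M$ in $R_i$, at distance at least $M$ from both ends. There are more than $2gM$ such intervals, and each contains at least $M/\lambda-2$ whole loops.

The probability that $I$ spells a given word is at most $2^{2-M/\lambda}$. The same bound holds for agreement with any disjoint interval, by conditioning on the choices outside $I$. It also holds for agreement with a different overlapping interval. Both intervals then lie in $R_i$, and the first letter of each loop in the later one is prescribed by earlier letters.

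There are $O(M)$ choices for $I$ and $O(M)$ intervals of length $M$ that meet some $G_j$. The words $u_j,v_j$ have $O(M^2)$ factors of length $M$. So item 2 fails with probability at most $O(M^3)\,2^{-M/\lambda}$. We choose $M$ to make this less than one. ∎

*Proof of Proposition 5.2.* If $r=0$, there is nothing to prove. If some $\|t_i\|$ does not exceed the threshold, replacing $x_i$ by $t_i$ is a reduction. Otherwise take $\bar t^*$ from Lemma 5.5. It has bounded norm, so we are done if it is a witness.

Suppose instead that a clause has a violation $h$ over $A$ with $h(\bar x)=\bar t^*$. Write $h=\theta\circ\tau$, with $\tau$ principal for the premise. Then $\tau$ is also a violation.

By Lemma 2.4(3) and Lemma 5.5(2), one of the unique factors of $G_j$ lies inside the image of a single letter $P_j$ of $\tau(x_j)$. This letter is a parameter, and it occurs only once in $\tau(x_1\cdots x_r)$. Write $\tau(x_j)=F_jP_jF'_j$. By Lemma 2.5(4), at most one other parameter $Q$ occurs in $\tau(x_1\cdots x_r)$.

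*Case 1: $Q$ occurs there exactly once.* After exchanging the names of $Q$ and $P_i$ if necessary, we have $\tau(x_i)=a_iQwP_ib_i$ and $\tau(x_j)=a_jP_jb_j$ for $j\ne i$. The words $a_j,b_j$ have norm at most $g$. So $t_j=a_jm_jb_j$, where $m_j$ contains the middle of $t_j$. By Lemma 4.1, $w$ is critical and lies in $\mathcal W$.

We check that $w$ occurs in $m_i$. This is clear if $w$ is empty, or if its occurrence in $t_i^*$ lies within $u_i$ or $v_i$. Otherwise it overlaps $G_i$. It cannot contain $G_i$, since $\|w\|\le g<\|G_i\|$, so its first or last letter lies in $G_i$. By Lemma 5.5(3), $|w|<H$. Thus $|w|\le L$, and Lemma 5.5(1) applies. Lemma 5.4 now gives a reduction.

*Case 2: $Q$ is absent or occurs at least twice.* We claim that each $\theta(F_j)$ is a prefix of $u_j$. Otherwise it ends in $G_j$, because $\theta(P_j)$ meets $G_j$, and its norm exceeds $3g+H$. By Lemma 2.4(3), $F_j$ then contains $Q$, and $s=\theta(Q)$ has length greater than $H$. We apply Lemma 4.1.

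If $F_j$ contains $Q$ at least twice, then $\theta(F_j)$ is an obstacle of form (i) or (iii). If it contains $Q$ once, some $F'_{j'}$ ends with $Qc'$, where $c'\in\mathcal W$. Let $s_1$ consist of the last $H$ letters of $s$. The suffix $s_1c'$ of $t^*_{j'}$ has norm at most $H+g+1$, so it is a suffix of $v_{j'}$ and hence of $t_{j'}$. Then $\theta(F_j)$ is an obstacle of form (ii). Both outcomes contradict Lemma 5.5(3), and the claim follows.

Symmetrically, $\theta(F_j')$ is a suffix of $v_j$. Hence $t_j=a_jm_jb_j$, where $a_j=\theta(F_j)$ and $b_j=\theta(F_j')$ have bounded norm.

If $Q$ is present, replace it in $\tau$ by $\theta(Q)$, which is a factor of some $u_j$ or $v_j$. The result is a violation, since $h$ is an image of it. If $Q$ is absent, replace the parameters other than the $P_j$ by words $\mathtt a\mathtt b^k\mathtt a$ with large distinct exponents. The result is a violation by Lemma 2.2, applied over $A\cup\{P_1,\dots,P_r\}$. In both cases it has bounded norm, and Lemma 5.3 gives a reduction. ∎

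*Proof of Theorem 5.1.* First let $\phi$ have two universal variables. Applying the substitution $\sigma$ of a reduction to its equations gives a sentence $\phi'$ of bounded size with witness $\bar t'$. The values of the coefficients are unchanged, and so are the critical words. Every witness of $\phi'$ yields a witness of $\phi$ through $\sigma$, with norm controlled by Lemma 2.4.

For a size $s$ and a multiset $\mathcal M$, we define a number $B(s,\mathcal M)$ with the following property. If a sentence of size at most $s$ has a witness with weights $\mathcal M$, then it has a witness of norm at most $B(s,\mathcal M)$. By Proposition 5.2, such a number can be computed from the numbers $B(s',\mathcal M')$, where $\mathcal M'<\mathcal M$ and both $s'$ and $|\mathcal M'|$ are computably bounded in $s$. There are finitely many such pairs, and the order is well founded. So the recursion terminates and $B$ is computable.

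The number of critical words for $\phi$ is bounded, whatever the witness. Only finitely many initial multisets are therefore possible, and we can compute a bound on the norm of some witness, if one exists. Theorem 3.1 gives a finite list of candidates. We test each with Makanin's algorithm.

Finally, consider a clause with further universal variables $\bar u$ that occur only in its positive equations. Fix the values of all other variables. By Lemma 2.2, the disjunction of these equations holds for all $\bar u$ if and only if one of them has identical sides as words over $A$ and $\bar u$. As observed in [1], this means that its sides have the same sequence of variables from $\bar u$ and that the corresponding parts between them are equal. That is a quantifier-free condition. Eliminate $\bar u$ in this way, and rename the remaining universal variables of each clause to $y,z$. This reduces the problem to the case already treated. ∎

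The negative half of the following corollary is essentially Durnev's theorem [3]. We include a short proof of the form stated here.

**Corollary 5.6.** *For every finite alphabet with at least two letters, the $\exists^*\forall^k$ fragment is decidable if and only if $k\le2$.*

*Proof.* It remains to show undecidability for $k=3$. Store the counters $i,j$ of a two-counter machine as $n=2^i3^j$, and split its instructions according to $n$ modulo $6$. This gives rules $e=1,\dots,R$. Each has a source state and a target state, and sends $6m+\beta$ to $\alpha m+\beta'$ for $m\geq0$, where $1\le\beta\le6$ and $1\le\beta'\le\alpha$ depend on $e$.

Write a run as $x=\mathtt a^{n_0}\mathtt b^{e_1}\mathtt a^{n_1}\cdots\mathtt b^{e_l}\mathtt a^{n_l}$. An existential formula says that $x$ begins with $\mathtt a\mathtt b^e\mathtt a$ for an initial rule $e$, and ends with a word of $\mathtt a\mathtt b^{e'}\mathtt a^+$ for a halting rule $e'$. Such a word is a halting run exactly when $\mathtt bx\mathtt b$ avoids the following factors, for all rules $e$ and all $y\in\mathtt a^*$:

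- letters other than $\mathtt a,\mathtt b$, and $\mathtt b^{R+1}$;
- $\mathtt a\mathtt b^e\mathtt ay\mathtt b^{e'}\mathtt a$, where the target of $e$ is not the source of $e'$;
- $\mathtt by^6\mathtt a^j\mathtt b^e\mathtt a$, where $1\le j\le6$ and $j\ne\beta$;
- $\mathtt a\mathtt b^ey^\alpha\mathtt a^j\mathtt b$, where $1\le j\le\alpha$ and $j\ne\beta'$;
- $\mathtt by^6\mathtt a^\beta\mathtt b^ey^\alpha\mathtt a^{\alpha+\beta'}$ and $\mathtt a^{6+\beta}y^6\mathtt b^ey^\alpha\mathtt a^{\beta'}\mathtt b$.

Avoiding a factor $f(y)$ is expressed by $\forall y,z_1,z_2.\,(y\mathtt a=\mathtt ay\to\mathtt bx\mathtt b\ne z_1f(y)z_2)$. ∎

## 6 Conclusion

For $\Sigma_2$ sentences over a finite alphabet with at least two letters, the boundary is now as follows.

| Universal variables in the negated equations of a clause | Status |
|---|---|
| none | decidable, by Day et al. [1] |
| one or two | decidable, by Theorem 5.1 |
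| three or more | undecidable, by Durnev [3] (see Corollary 5.6) |

Our bound on witnesses comes from a recursion over the multiset order, and the complexity of the $\exists^*\forall^2$ fragment remains open. We also leave open whether Theorem 5.1 continues to hold when all variables may carry regular constraints.
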